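# Debugging a Directed Graph with a Cycle Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angluin showed that a DAG on $n$ nodes with $d$ incorrect or missing edges can be debugged in polynomial time with $O(d\log n)$ equivalence queries and requests for hints. She left open the case of graphs with cycles. We show that the query bound extends to all directed graphs but that, under average-case hardness assumptions, it cannot be met in polynomial time. When all the errors are missing edges, $O(d^2\log n)$ queries suffice in polynomial time, and the exponent 2 is optimal under the planted clique conjecture. Our main theorem is that when both kinds of error occur, no polynomial-time algorithm achieves any bound polynomial in $d$ and $\log n$, even if there is just one cycle and one missing edge. This theorem assumes that certain random constraint satisfaction problems are hard to refute, an assumption we verify for the sum-of-squares proof system.

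## 1 Introduction

The hope behind incremental learning is that the cost of repairing a nearly correct theory should depend on the number of its errors, and hardly at all on its size. Angluin [2] realized this hope for directed acyclic graphs, a special case of her problem of learning Horn sentences with hints [3]. Her algorithm runs in polynomial time and makes $O(\log n)$ queries per error. Her paper ends with the problem of graphs that are not acyclic. We obtain the following answer for graphs with $d\ge1$ errors.

| Errors | Time | Queries |
|---|---|---|
| Arbitrary | Unrestricted | $O(d\log n)$ |
| Incorrect edges only | Polynomial | $O(d\log n)$ |
| Missing edges only | Polynomial | $O(d^2\log n)$, but not $d^{2-\delta}n^{o(1)}$ |
| Incorrect edges and one missing edge | Polynomial | Not $d^{O(1)}n^{o(1)}$ |

The upper bounds (Theorem 2) are applications of known methods. The two lower bounds (Theorems 4 and 7) rest on the assumptions stated in Section 2. They also show that in the acyclic case, hints are needed to save time although they are not needed to save queries.

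Horn sentences were later shown to be learnable without hints [4], and algorithms for revising several classes of them are given in [10,11]. Those algorithms ask about whole truth assignments, and their query bounds grow polynomially with the number of clauses. Learning a directed graph from path queries, with no initial graph, is studied in [12]. Servedio [19] gave computational barriers to attribute-efficient learning, using concepts built from cryptographic primitives. Our difficulty is that the concept must be reachability in a known graph with a few edges changed, which leaves very little room for computation. We follow Daniely, Linial, and Shalev-Shwartz [8] in turning a learner into a refutation algorithm. The principal new tool is a graph we call a *selector*, built from the designs of Nisan and Wigderson [18].

As in [2], $x\rightsquigarrow y$ means that there is a directed path, possibly of length zero, from $x$ to $y$. Two graphs on the same nodes are *transitively equivalent* if this relation is the same in both. We write $[k]$ for $\{1,\dots,k\}$, and logarithms are to base 2.

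## 2 Formulation of the problem for directed graphs

### 2.1 Queries and errors

We take the definitions of [2] and drop the requirement of acyclicity. A *debugger* is given a directed graph $G_0$ on $n$ nodes. It must output a graph transitively equivalent to an unknown graph $G_*$ on the same nodes. A teacher answers two kinds of query.

1. An *equivalence query* proposes a graph $G$. The teacher either confirms that $G$ is transitively equivalent to $G_*$, or returns a pair $(x,y)$ such that $x\rightsquigarrow y$ in exactly one of the two graphs.
2. A *request for a hint* proposes a pair $(x,y)$ of distinct nodes. The reply is "no path" if $x\not\rightsquigarrow y$ in $G_*$, and "edge" if $(x,y)$ is an edge of $G_*$. Otherwise it is an interior node of a path from $x$ to $y$ in $G_*$.

An edge $(x,y)$ of $G_0$ is *incorrect* if $x\not\rightsquigarrow y$ in $G_*$. Deleting the incorrect edges leaves the graph $C(G_0)$. An edge $(x,y)$ of $G_*$ is *missing* if $x\not\rightsquigarrow y$ in $C(G_0)$. The numbers of incorrect and missing edges are $i(G_0)$ and $m(G_0)$, and $d$ is their sum.

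Two facts are immediate. An edge common to $G_0$ and $G_*$ is neither incorrect nor missing. Also, $C(G_0)$ together with the missing edges is transitively equivalent to $G_*$. We assume $d\ge1$ in all bounds.

Our algorithms are deterministic. In the lower bounds a debugger may be randomized, and it need only produce a correct output within its query bound with probability $2/3$, against each legal teacher. Polynomial time means time polynomial in $n$.

### 2.2 Two assumptions

The first assumption is standard [13,15].

**Planted clique conjecture.** *No randomized polynomial-time algorithm distinguishes, with advantage $1/3$ for all large $N$, a uniformly random undirected graph on $N$ vertices from such a graph with a clique added on $\lceil N^{1/3}\rceil$ random vertices.*

The second concerns constraints on variables $z_1,\dots,z_k$ that take values in an alphabet $\Sigma$. A *predicate* of arity $g$ is a nonempty set $P\subseteq\Sigma^g$. A *$P$-constraint* has the form
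$$(\pi_1(z_{v_1}),\dots,\pi_g(z_{v_g}))\in P,$$
where $v_1,\dots,v_g$ are distinct and $\pi_1,\dots,\pi_g$ are permutations of $\Sigma$. The permutations play the part of negation signs. An *instance* is a list of constraints. In a *random instance*, all the tuples $(v_1,\dots,v_g)$ and all the permutations are uniform and independent. A *refuter* is a Boolean circuit that reads an instance and may declare it unsatisfiable, but never does so wrongly.

Throughout, $g$ ranges over the powers of 2, and $k=g^t=2^\kappa$.

**Hypothesis R.** *There is a positive integer $t$ with the following property. For each positive integer $b$ there are a positive integer $a$ and predicates $P_k\subseteq\Sigma^g$, with $|\Sigma|=k^b$ and $|P_k|\le k^a$, such that no family of refuters of size polynomial in $k$ refutes a random instance of $k^b$ $P_k$-constraints with probability at least $1/2$ for infinitely many $k$.*

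This is an assumption of the kind introduced by Feige [9]. Its arity and alphabet grow polynomially, and we do not know how to derive it from the usual assumptions of constant arity. Growing arities and large alphabets are considered in [6], and sparse predicates of polynomial arity give the integrality gaps of [7]. In Section 8 we show that for a randomly chosen predicate, sum-of-squares refutations of these instances need degree $k^{\Omega(1)}$.

## 3 A bureaucratic motivation

You own a slightly outdated chart of which desks in a ministry forward petitions to which others. The porter will tell you whether a petition can get from one desk to another, and will name a desk along the way.

The ministry has many identical wings, only one of which is in use. Its reception desks stand in a ring, each forwarding to the next, and one of them also forwards to the working wing. Ask how a petition gets from a reception desk to the Office of Pardons, and the porter truthfully names the next reception desk. You could correct your chart quickly if you knew which wing to ask about. As it is, you learn only which offices petitions reach in the end, and you must work out the explanation for yourself.

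## 4 The debugging algorithms

A *predictor* maintains a Boolean function $h$ on pairs of distinct nodes, as its guess at reachability in $G_*$. It revises $h$ when it is shown a *mistake*, that is, a pair on which $h$ is wrong.

**Lemma 1** *A predictor that can be shown at most $\mu$ mistakes yields a debugger that makes at most $3\mu+1$ queries, with polynomial overhead per mistake.*

Suppose there are distinct $x,y,z$ with $h(x,y)=h(y,z)=1$ and $h(x,z)=0$. One of these three values is wrong, and three requests find a mistake. If there is no such triple, propose the graph whose edges are the pairs with $h=1$. For distinct nodes, $x\rightsquigarrow y$ in this graph exactly when $h(x,y)=1$. Hence the teacher either confirms the graph or returns a mistake. Q.E.D.

**Theorem 2** *Directed graphs can be debugged*

1. *with $O(d\log n)$ queries, if time is unrestricted;*
2. *with $O(d\log n)$ queries in polynomial time, if $m(G_0)=0$;*
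3. *with $O((m(G_0)^2+1)\log n)$ queries in polynomial time, if $i(G_0)$ is at most a fixed constant.*

For (1) we use weighted majority [17]. Give weight $n^{-2e}$ to each graph that differs from $G_0$ in $e$ edges. The total weight is at most $(1+n^{-2})^{n^2}<3$. Predict by a weighted vote of the graphs consistent with all the mistakes shown so far. Each mistake removes at least half the remaining weight. Some graph of weight $n^{-2d}$ is transitively equivalent to $G_*$ and is never removed. Thus there are at most $2d\log n+2$ mistakes, and Lemma 1 applies.

For (2), the binary search of [2] suffices. The current graph always contains $C(G_0)$, so each counterexample $(x,y)$ is joined by a path in the current graph but not in $G_*$. Binary search on this path finds consecutive nodes $v,w$ with $x\rightsquigarrow v$ and $x\not\rightsquigarrow w$ in $G_*$. The edge $(v,w)$ is incorrect, and we delete it.

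For (3), suppose $i(G_0)\le i_0$. For each set $F$ of at most $i_0$ edges and all nodes $u,v$, consider these attributes of a pair $(x,y)$:
$$[\,x\rightsquigarrow y\text{ in }G_0-F\,],\qquad[\,x\rightsquigarrow u\text{ and }v\rightsquigarrow y\text{ in }G_0-F\,].$$
There are polynomially many attributes. Take $F$ to be the set of incorrect edges, and classify paths by the first and last missing edges they use. This expresses reachability in $G_*$ as a disjunction of at most $m(G_0)^2+1$ attributes. Littlestone's Winnow [16] learns a monotone disjunction of $r$ out of $M$ attributes with $O(r\log M)$ mistakes, in time polynomial in $M$ per example. Apply Lemma 1. Q.E.D.

These algorithms use requests only to find out whether a path exists.

## 5 Hiding the errors behind a cycle

### 5.1 Cores, secrets, and patterns

A *core* is a DAG $H$ with a designated set $T$ of sinks, called *terminals*. A *secret* for $H$ consists of nonterminal nodes $u_1,\dots,u_p$, a set $F$ of edges of $H$, and a set $A$ of new edges from nonterminals to terminals. Its *pattern* is the Boolean matrix
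$$Y(i,y)=[\,u_i\rightsquigarrow y\text{ in }H-F+A\,],\qquad i\in[p],\ y\in T.$$

Given a positive integer $Q$, put $B=12Q$. The graph $G_0$ has two parts. The first consists of copies $H^1,\dots,H^B$ of $H$, which share the terminals and are otherwise disjoint. The second consists of $p$ separate directed cycles, the $i$th of which has nodes $x_{i,1},\dots,x_{i,B}$ in that order.

For $j\in[B]$, form $G_*^j$ from $G_0$ by deleting $F$ and adding $A$ in the copy $H^j$, and adding for each $i$ an edge from $x_{i,j}$ to the copy of $u_i$ in $H^j$. With respect to $G_*^j$,
$$i(G_0)\le|F|,\qquad m(G_0)\le p+|A|.$$
Both graphs have exactly $p$ cycles, and $G_0$ depends only on $H$, $p$, and $Q$.

### 5.2 The procedure *Test*$(H,Y)$

The procedure runs a given polynomial-time debugger on $G_0$. It rejects if the debugger exceeds its time bound or attempts more than $Q$ queries. It responds to the debugger as follows.

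1. When a graph $G$ is proposed or output, compute $Z(i,y)=[\,x_{i,1}\rightsquigarrow y\text{ in }G\,]$. If $Z=Y$, accept. Otherwise, reject if $G$ was the output. If $G$ was a query, return $(x_{i,1},y)$ for the first entry at which $Z$ and $Y$ differ.
2. For a request $(v,w)$ with $v$ on no cycle, answer as if $G_0$ were correct, taking any hint from a shortest path.
3. For a request $(v,w)$ with $v$ on cycle $i$, let $v'$ be the successor of $v$. If $w=v'$, reply "edge". If $w$ is elsewhere on cycle $i$, or is a terminal with $Y(i,w)=1$, give the hint $v'$. Otherwise reply "no path".

The running time is polynomial in $p$, $Q$, and the size of $H$.

**Lemma 3** *Let $s=p|T|$.*

1. *Suppose $Y$ is the pattern of a secret, and on each pair $(G_0,G_*^j)$ the debugger succeeds within $Q$ queries with probability at least $2/3$. Then Test accepts with probability at least $1/2$.*
2. *For every fixed $H$, Test accepts a uniformly random $Y$ with probability at most $(s+2)^Q2^{-s}$.*

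Say that a request *touches* $j$ if one of its nodes is some $x_{i,j}$ or a nonterminal of $H^j$. The counterexamples in step (1) are legal for every $G_*^j$, because $x_{i,1}\rightsquigarrow y$ in that graph exactly when $Y(i,y)=1$. The reply to a request that does not touch $j$ is also legal for $G_*^j$. In step (2), the subgraph reachable from $v$ is the same in $G_0$ and $G_*^j$. In step (3), the only edge leaving $v$ goes to $v'$. The nodes reachable from $v$ are those of its cycle, the terminals prescribed by $Y$, and some nonterminals of $H^j$.

Let teacher $j$ give the replies of *Test* whenever they are defined and legal for $G_*^j$, and arbitrary legal replies otherwise. Fix the debugger's coins. The run of *Test* does not depend on $j$, and it touches at most $2Q$ indices. If $j$ is untouched, this run is an initial part of the run with teacher $j$. If the latter run succeeds within $Q$ queries, then *Test* accepts, at the latest when the output is produced. Averaging over the coins and a uniform $j$, the probability of acceptance is at least $2/3-2Q/B=1/2$.

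For (2), again fix the coins. Given the earlier replies, the next reply takes at most $s+1$ values as $Y$ varies. Hence there are at most $\sum_{q=0}^{Q}(s+1)^q\le(s+2)^Q$ histories. Each history determines at most one next matrix $Z$, and an accepted $Y$ must be one of these matrices. Q.E.D.

### 5.3 The case of missing edges

**Theorem 4** *Assume the planted clique conjecture, and let $0<\delta<1$. No polynomial-time debugger makes $O(d^{2-\delta}n^{\delta/24})$ queries on all instances with $i(G_0)=0$.*

Suppose there is such a debugger. We are given a graph on $N$ vertices with adjacency matrix $\Gamma$. Put $p=\lfloor N^{1/4}\rfloor$, and divide the vertices into nearly equal classes $L_1,\dots,L_p,R_1,\dots,R_p$. Choose a uniformly random $p\times p$ Boolean matrix $Y$.

The core $H$ consists of the $N$ vertices and $p$ isolated terminals $y_1,\dots,y_p$. For $u\in L_i$ and $v\in R_l$, it has the edge $(u,v)$ exactly when $\Gamma(u,v)=Y(i,l)$. (Hiding a table in a random graph is also the idea of [1].) Run *Test*$(H,Y)$ with $Q=\lceil p^{2-\delta/2}\rceil$.

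If $\Gamma$ is uniformly random, then $H$ is independent of $Y$. By Lemma 3 the probability of acceptance is at most $(p^2+2)^Q2^{-p^2}=o(1)$.

If a clique is planted, it misses some class with probability at most $2p(1-1/(4p))^{N^{1/3}}=o(1)$. Otherwise choose clique vertices $u_i\in L_i$ and $v_l\in R_l$. The secret with nodes $u_1,\dots,u_p$, with $F=\emptyset$, and with $A=\{(v_l,y_l):l\in[p]\}$ has pattern $Y$. Here $d\le2p$ and $n=O(p^6)$, so the debugger's query bound is $O(p^{2-3\delta/4})$. This is less than $Q$ for large $N$, so *Test* accepts with probability at least $1/2-o(1)$, contrary to the conjecture. Q.E.D.

## 6 The main lower bound

In Theorem 4 a secret of size $2p$ produces a pattern of $p^2$ apparently random bits. We now make a secret of size $O(k^3)$ produce $k^C$ such bits, for any constant $C$, from a single starting node.

### 6.1 Description of the components

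**Selectors.** A selector routes an input to one output, under the control of a small set of deleted edges. The same deleted edges serve for all the outputs, although there may be far more outputs than deleted edges. An input by itself gives no indication of the output for which it is meant.

**Lemma 5** *For every positive integer $\beta$ there is an integer $b_0(\beta)$ such that the following holds for all integers $b\ge b_0(\beta)$ and all large $k=2^\kappa$. Let $\Sigma=\{0,1\}^{b\kappa}$. There are a DAG $S$ with at most $k^{b_0(\beta)}$ nodes, a set $I$ of its nodes (the inputs), a set $U$ of $k^\beta$ sinks (the outputs), an edge set $F(\rho)$ for each key $\rho\in\Sigma$, and a map $E:\Sigma\times U\to I$, such that:*

1. *$|F(\rho)|\le(4\beta+2)k^2$ for every $\rho$.*
2. *For each $o\in U$, for all but a fraction $1/(k|U|)$ of the keys $\rho$, the set of outputs reachable from $E(\rho,o)$ in $S-F(\rho)$ is exactly $\{o\}$.*
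3. *For each $o\in U$, the map $\rho\mapsto E(\rho,o)$ is balanced, that is, it takes every value in $I$ equally often.*

The construction and proof are deferred to Section 7.

**Levels.** Fix a selector as above and a predicate $P\subseteq\Sigma^g$. A *level* is built from an instance $\Phi$ of $r$ $P$-constraints and a list of $rg\le|U|$ outputs $o_{J,q}$, where $J\in[r]$ and $q\in[g]$. The list may have repetitions. Let $v(J,q)$ and $\pi_{J,q}$ be the variable index and the permutation in position $q$ of constraint $J$.

1. Take copies $S_1,\dots,S_k$ of the selector, one for each variable. They share the outputs $U$ and are otherwise disjoint.
2. Choose independent uniform strings $\eta_1,\dots,\eta_k\in\Sigma$.
3. Make a *top node* $(J,\sigma)$ for each $J\in[r]$ and $\sigma\in P$. For each $q\in[g]$, writing $v=v(J,q)$, give this node an edge to the input
$$E\big(\eta_v\oplus\pi_{J,q}^{-1}(\sigma_q),\ o_{J,q}\big)$$
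of the copy $S_v$.

Suppose $\Phi$ is satisfiable, and let $z$ be its lexicographically first satisfying assignment. The *chosen nodes* are the $r$ top nodes $(J,\sigma^J)$ with $\sigma^J_q=\pi_{J,q}(z_{v(J,q)})$. Their names depend on $\Phi$ alone.

**Lemma 6**

1. *Suppose $\Phi$ is satisfiable. With probability at least $1-1/k$, there is a set of at most $(4\beta+2)k^3$ edges of the level after whose deletion the outputs reachable from the chosen nodes are exactly the members of the list.*
2. *If $\Phi$ is a random instance, the distribution of the level does not depend on the list.*

For (1), put $\rho_v=\eta_v\oplus z_v$ and delete $F(\rho_v)$ from $S_v$, for each $v$. The $q$th edge out of the chosen node $(J,\sigma^J)$ goes to $E(\rho_v,o_{J,q})$ in $S_v$, where $v=v(J,q)$. Since $\rho_v$ is uniform, this input reaches $o_{J,q}$ and no other output, except with probability $1/(k|U|)$. A union bound over the $rg\le|U|$ pairs $(J,q)$ gives the claim.

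For (2), condition on the indices $v(J,q)$ and the strings $\eta_v$. The level is then determined by the functions
$$\xi\mapsto E\big(\eta_{v(J,q)}\oplus\pi_{J,q}^{-1}(\xi),\ o_{J,q}\big)$$
from $\Sigma$ to $I$. Each is a balanced function composed with its own uniformly random permutation. They are therefore independent and uniformly distributed over the balanced functions, whatever the list may be. Q.E.D.

A level thus reduces the task of reaching $rg$ specified nodes to that of reaching $r$ specified nodes. We stack levels until one node remains.

### 6.2 The main theorem

**Theorem 7** *Assume Hypothesis R. For every positive integer $c$ there is an $\epsilon>0$ such that no polynomial-time debugger makes $O(d^cn^\epsilon)$ queries. In particular, none makes a number of queries polynomial in $d$ and $\log n$. This holds even on instances in which one edge is missing, and $G_0$ and $G_*$ each have exactly one cycle, the same in both.*

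*Parameters.* Let $t$ be as in Hypothesis R. Put
$$Q=k^{4c},\qquad C=4c+1,\qquad h=tC,\qquad r_j=k^C/g^j\quad(0\le j\le h).$$
Then $r_0=k^C$ and $r_h=1$. Let $\beta_0=C$. For $j=1,\dots,h$ in turn, put $b_j=\max(b_0(\beta_{j-1}),C+1)$. Let $a_j$ and $P^{(j)}$ be the exponent and the predicate that the hypothesis supplies for $b_j$, and put $\beta_j=C+a_j$. All these exponents are independent of $k$.

The core has disjoint sets of nodes $U_0,\dots,U_h$ with $|U_j|=k^{\beta_j}$, and its terminals are $U_0$. Level $j$ uses an instance of $r_j$ $P^{(j)}$-constraints and a list of length $r_{j-1}$. Its outputs are $U_{j-1}$. Its top nodes, of which there are at most $k^{C+a_j}$, are identified in a fixed way with members of $U_j$.

We apply Section 5 with $p=1$. The graph $G_0$ has $n\le k^\omega$ nodes, for a constant $\omega$ that does not depend on the debugger. Put $\epsilon=1/(2\omega)$, and suppose there is a polynomial-time debugger making $O(d^cn^\epsilon)$ queries on the instances described in the theorem.

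*The experiments.* Let $0\le j\le h$, and let $\Phi_1,\dots,\Phi_j$ be instances for the first $j$ levels, all satisfiable except possibly the last. Define $\alpha_j(\Phi_1,\dots,\Phi_j)$ to be the probability of acceptance in the following experiment.

1. Choose a uniformly random $Y\subseteq U_0$, regarded as a pattern with one row. List its members, repeating one of them to make the length $r_0$. If $Y$ is empty, use a fixed list.
2. For $l=1,\dots,j$, build level $l$ from $\Phi_l$. Level 1 uses the list just made, and level $l>1$ uses the list of chosen nodes of $\Phi_{l-1}$.
3. Build each remaining level from a fresh random instance and a fixed list.
4. Run *Test* on the resulting core and $Y$.

By Lemma 6(2), if $\Phi_1,\dots,\Phi_{j-1}$ are satisfiable and $\Phi$ is random, then
$$\mathbf E_\Phi\,\alpha_j(\Phi_1,\dots,\Phi_{j-1},\Phi)=\alpha_{j-1}(\Phi_1,\dots,\Phi_{j-1}).\tag{1}$$
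Let $\mu_j$ be the minimum of $\alpha_j$ over all tuples of $j$ satisfiable instances.

*The two ends.* When $j=0$ the core is independent of $Y$. Lemma 3(2) gives
$$\mu_0\le(k^C+2)^Q\,2^{-k^C}=o(1).$$

Now let $j=h$, with all the instances satisfiable. Except with probability $h/k+2^{-k^C}$, the set $Y$ is nonempty and the conclusion of Lemma 6(1) holds at every level. Let $F$ be the union of the sets of deleted edges, so that $|F|=O(k^3)$. Let $u_1$ be the single chosen node of level $h$.

By downward induction on $l$, the members of $U_{l-1}$ reachable from $u_1$ after deleting $F$ are exactly those on the list of level $l$. Hence $Y$ is the pattern of the secret consisting of $u_1$, $F$, and $A=\emptyset$. The corresponding debugging instances have one cycle, one missing edge, and $d=O(k^3)$. The debugger's query bound on them is $O(k^{3c+1/2})$, which is at most $Q$ for large $k$. Lemma 3(1) gives $\mu_h\ge1/2-o(1)$.

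*The refuter.* Put $\gamma=1/(3h)$. For each large $k$ there is a $j$ with $\mu_j-\mu_{j-1}\ge\gamma$. Fix satisfiable instances $\Phi_1,\dots,\Phi_{j-1}$ attaining $\mu_{j-1}$, and write $\alpha(\Phi)=\alpha_j(\Phi_1,\dots,\Phi_{j-1},\Phi)$.

Every satisfiable $\Phi$ has $\alpha(\Phi)\ge\mu_j$. On the other hand, let $\theta$ be the probability that a random $\Phi$ has $\alpha(\Phi)\le\mu_j-\gamma/2$. By (1),
$$\mu_j-\gamma\ \ge\ \mathbf E\,\alpha(\Phi)\ \ge\ (1-\theta)(\mu_j-\gamma/2)\ \ge\ \mu_j-\gamma/2-\theta,$$
so $\theta\ge\gamma/2$.

The experiment defining $\alpha(\Phi)$ does not use a satisfying assignment of $\Phi$. A randomized circuit of size polynomial in $k$ can therefore perform it, up to negligible sampling error. We wire in the selectors, the predicates, and the instances $\Phi_1,\dots,\Phi_{j-1}$ with their chosen nodes.

An instance has polynomially many bits. By Hoeffding's inequality and a union bound, polynomially many repetitions estimate $\alpha(\Phi)$ to within $\gamma/5$ for all $\Phi$ simultaneously, for some setting of the coins. Fix that setting, and declare $\Phi$ unsatisfiable when the estimate is below $\mu_j-\gamma/4$. This circuit is a refuter, and it refutes a random instance of $r_j$ constraints with probability at least $\gamma/2$.

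A random instance of $k^{b_j}\ge kr_j$ constraints contains $k$ independent blocks of $r_j$ constraints, and refuting any block refutes the whole. So we can refute it with probability at least $1-(1-\gamma/2)^k$. Some one value of $j$ occurs for infinitely many $k$, contradicting Hypothesis R for $b=b_j$. Q.E.D.

**Corollary 8** *Under the respective assumptions:*

1. *Theorems 4 and 7 hold even if every hint must lie on a shortest path.*
2. *With unrestricted hints, the bound of Theorem 7 holds for instances with two missing edges whose only cycle has length two.*
3. *The bounds of Theorems 4 and 7 hold for DAGs if the teacher replies "path" in place of giving a hint.*

For (1), the hints in Lemma 3 already lie on shortest paths. For (2), replace the cycle of Section 5.1 by two nodes $x,x'$ with edges in both directions. In $G_*^j$, give each of them an edge to the copy of $u_1$ in $H^j$. Each is then a legal hint for a path from the other to a terminal. For (3), replace cycle $i$ by a single node, which in $G_*^j$ has an edge to the copy of $u_i$ in $H^j$. In both constructions, say that a request touches $j$ when it contains a nonterminal of $H^j$. The proofs then go through unchanged. Q.E.D.

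## 7 The selector

This section proves Lemma 5.

### 7.1 Some motivation

A node with $k$ successors can be steered toward one of them by deleting $k-1$ edges. We need to steer $k^\beta$ nodes to different destinations with only $O(k^2)$ deletions. The unwanted successors of these nodes must therefore largely coincide, while the wanted ones are all different. Yet an inspection of any one node must not disclose which of its successors is wanted.

Let a node be a string, and let its successors be its restrictions to $k$ sets of positions that have small pairwise intersections. If the string is fixed outside one of the sets, its restriction to that set is still arbitrary, while every other restriction has few possible values. This is the observation behind the reconstruction argument of Nisan and Wigderson [18]. Here the few possible values become the deleted edges. Repeating the construction a constant number of times conceals the destination.

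### 7.2 Transversals

A *transversal* of a rectangular array is a set containing one cell from each row.

**Lemma 9** *Let $e$ and $\kappa$ be positive integers and $k=2^\kappa$. An array with $e\kappa$ rows and $12e$ columns has $k$ transversals, any two of which share fewer than $\kappa$ cells.*

Two independent random transversals share at least $\kappa$ cells with probability at most
$$\binom{e\kappa}{\kappa}(12e)^{-\kappa}\le(3e)^\kappa(12e)^{-\kappa}=k^{-2}.$$
There are fewer than $k^2$ pairs. Q.E.D.

### 7.3 Detailed description of a stage

Let $W=\{0,1\}^{e\kappa}$. Let $W'=\{0,1\}^{12e^2\kappa}$, regarded as the set of Boolean arrays of the shape in Lemma 9, and let $T_1,\dots,T_k$ be transversals as in that lemma. Let $w_1,\dots,w_k\in W$ be *masks*, to be chosen below. For $X\in W'$ and $x\in[k]$, put
$$A_x(X)=X|_{T_x}\oplus w_x\in W,$$
where the cells of $T_x$ are read in row order.

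A *stage* is the graph on the disjoint sets $W'$, $[k]\times W$, and $W$, with all edges of the two forms
$$X\to(x,A_x(X)),\qquad(x,v)\to v.$$
A *stage key* is a pair $(x,R)\in[k]\times W'$. For $v\in W$, let $E_{x,R}(v)$ be the array obtained from $R$ by writing $v\oplus w_x$ into the cells of $T_x$. Thus $A_x(E_{x,R}(v))=v$.

### 7.4 Analysis of the selector

**Lemma 10** *For each stage key $(x,R)$ there is a set of fewer than $k^2$ edges after whose deletion, for every $v\in W$, the node $E_{x,R}(v)$ reaches $v$ and no other member of $W$.*

Let $x'\ne x$. As $v$ varies, $A_{x'}(E_{x,R}(v))$ can change only in the positions that come from $T_x\cap T_{x'}$. It therefore takes fewer than $2^\kappa=k$ values. For every $x'\ne x$ and every such value $v'$, delete the edge $(x',v')\to v'$. The only remaining path from $E_{x,R}(v)$ to $W$ passes through $(x,v)$ and ends at $v$. Q.E.D.

We describe a distribution by its density $f$ with respect to the uniform distribution. Write $\Delta(f)$ for the uniform average of $(f-1)^2$. If $v$ has density $f$ and $(x,R)$ is an independent uniform stage key, let $f'$ be the density of $E_{x,R}(v)$.

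**Lemma 11** *For any densities $f_1,\dots,f_N$ on $W$, the masks can be chosen so that*
$$\sum_{o=1}^N\Delta(f_o')\le\frac1k\sum_{o=1}^N\Delta(f_o).$$

We have $E_{x,R}(v)=X$ exactly when $v=A_x(X)$ and $R$ agrees with $X$ outside $T_x$. The second event has probability $|W|/|W'|$. Hence
$$f'(X)=\frac1k\sum_{x=1}^k f(A_x(X)).$$
Choose the masks uniformly and independently. For each fixed $X$, the $k$ terms $f(A_x(X))$ are then independent, with mean 1 and variance $\Delta(f)$. So the expectation of $\Delta(f')$ is $\Delta(f)/k$. Sum over the $N$ densities, and take masks for which the sum is at most its expectation. Q.E.D.

We can now prove Lemma 5. Put $N=k^\beta$ and $L=4\beta+2$. Let $e_0=\beta$ and $e_{s+1}=12e_s^2$, and let $W_s=\{0,1\}^{e_s\kappa}$. The graph $S$ consists of one stage from $W_s$ to $W_{s-1}$ for each $s\in[L]$. Its inputs are $I=W_L$ and its outputs are $U=W_0$.

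A sequence of $L$ stage keys is a string of $\kappa\sum_{s=1}^L(e_s+1)$ bits. Put $b_0(\beta)=\sum_{s=1}^L(e_s+1)$. Then $S$ has at most $k^{b_0(\beta)}$ nodes for large $k$. We read the stage keys from the initial bits of $\rho\in\Sigma$.

Let $F(\rho)$ be the union of the $L$ edge sets given by Lemma 10. This proves (1). Let $E^\circ(\rho,o)$ be the result of applying the $L$ stage maps to $o$ in succession. By Lemma 10, for every $\rho$ and $o$, the set of outputs reachable from $E^\circ(\rho,o)$ in $S-F(\rho)$ is $\{o\}$.

It remains to choose the masks and make the map balanced. Begin with the $N$ point masses on $U$, each of which has $\Delta=N-1$, and apply Lemma 11 to the stages in order. For uniform $\rho$, the density $f_o$ of $E^\circ(\rho,o)$ then satisfies
$$\Delta(f_o)\le N^2k^{-L}=(kN)^{-2}.$$
By the Cauchy–Schwarz inequality, its total variation distance from the uniform distribution is at most $1/(kN)$.

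The number $|\Sigma|/|I|$ is an integer. For each $o$ separately, take the surplus keys away from the inputs that have more than this many preimages under $E^\circ(\cdot,o)$, and reassign them to the inputs that have fewer. This gives a balanced map $E(\cdot,o)$, which proves (3). The fraction of keys reassigned equals the total variation distance, and $E$ agrees with $E^\circ$ on all the other keys. This proves (2). Q.E.D.

## 8 Evidence for Hypothesis R

Nothing above depends on this section. A distribution on $\Sigma^g$ is *$l$-wise uniform* if its restriction to any $l$ coordinates is uniform. We use the following case of the theorem of Kothari, Mori, O'Donnell, and Witmer [14], which holds for every alphabet size.

*Let $2\le2\lambda<g$ and $2g\le s\le k/2$. Suppose that an instance on $k$ variables has constraints of arity $g$, and that the satisfying tuples of each constraint support a $2\lambda$-wise uniform distribution. Suppose also that every set of $r\le2s$ constraints mentions at least $(g-\lambda)r$ variables. Then every sum-of-squares refutation has degree $\Omega(s)$.*

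In their notation, $\tau=2\lambda+1$, $\zeta=1/2$, and $\mathrm{SMALL}=s$. The last condition implies their Plausibility Assumption.

**Theorem 12** *Let $t=8$ and $\Sigma=\{0,1\}^{b\kappa}$, where $b$ is a positive integer. There is an $a$ such that, if $P$ consists of $k^a$ independent uniform tuples, then with probability $1-o(1)$ a random instance of $k^b$ $P$-constraints is unsatisfiable, and its sum-of-squares refutations require degree $\Omega(k^{1/4})$.*

Put $\lambda=2b+12$, $s=k^{1/4}$, $D=k^{2\lambda(b+1)}$, and $a=6\lambda(b+1)$, so that $k^a=D^3$. The expected number of satisfying assignments is at most $k^{bk}(k^{a-bg})^{k^b}=o(1)$.

We first show that $P$ supports a $2\lambda$-wise uniform distribution. Results of this kind are due to Austrin and Håstad [5]. Let $\chi(\sigma)$ be the vector of the $\pm1$ parity characters of $\sigma\in\Sigma^g$ that involve at most $2\lambda$ coordinates. It has at most $D$ entries. Let $\mathbf u$ be the unit vector of the constant character, and let $M$ be the average of $\chi(\sigma)\chi(\sigma)^{\mathsf T}$ over the $D^3$ sampled tuples.

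The diagonal entries of $M$ are 1. By Hoeffding's inequality, all its other entries have absolute value at most $1/(2D)$, except with probability $2D^2\exp(-D/8)$. In that case the geometric series for $M^{-1}$ gives $\|M^{-1}\mathbf u-\mathbf u\|_1\le1$. The weights $\langle M^{-1}\mathbf u,\chi(\sigma)\rangle/D^3$ on the sampled tuples are therefore nonnegative. The weighted sum of the vectors $\chi(\sigma)$ is $MM^{-1}\mathbf u=\mathbf u$, so the weights form a $2\lambda$-wise uniform distribution. Permuting the alphabet in each coordinate preserves this property.

Now expose the $rg$ variable positions of $r\le2s$ given constraints one at a time. Each repeats an earlier variable with conditional probability at most $2rg/k$. The probability of at least $\lambda r$ repetitions is at most
$$\binom{rg}{\lambda r}\Big(\frac{2rg}{k}\Big)^{\lambda r}\le\Big(\frac{12g^2s}{\lambda k}\Big)^{\lambda r}\le k^{-\lambda r/2}.$$
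There are at most $k^{br}$ sets of $r$ constraints, so the total probability of failure is at most $\sum_{r\ge1}k^{-6r}=o(1)$. The cited theorem applies. Q.E.D.

## 9 Comments

Some complexity assumption is needed for the lower bounds. If P = NP, the vote in Theorem 2(1) can be approximated in polynomial time closely enough to keep the bound of $O(d\log n)$ queries. The planted clique conjecture already rules out extending Angluin's theorem to graphs with cycles. Whether it also implies Theorem 7 is open.

Angluin refers to [3] for examples of the difficulties that cycles cause. We have not seen that report, and the observation that a cycle can make hints uninformative may well appear there.

The lower bounds concern requests about pairs of nodes, and do not apply to learners that may ask about arbitrary Horn clauses. The constant $\epsilon$ in Theorem 7 decreases very rapidly with $c$. We do not know whether a polynomial-time debugger can manage with $f(d)(\log n)^{O(1)}$ queries for some superpolynomial function $f$.
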